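# CQ-free optimality conditions with higher-order multipliers for set-semidefinite problems over semialgebraic cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a finite convex function of $n$ variables under the constraint that an affine matrix function is $K$-semidefinite. For a polyhedral cone $K$, Kostyukova and Tchemisova obtained an optimality criterion that needs no constraint qualification. We prove such a criterion for every closed semialgebraic cone $K\subset\mathbb R^p$, convex or not. The multiplier is a sum of at most $n$ matrices, each formed from the Taylor coefficients of an arc in $K$. If $K$ is described by non-strict inequalities of degree at most $d$, where $p\ge3$ and $d\ge2$, then an order less than $4(2d-1)^{p-2}$ suffices. Order $2d^{p-2}-1$ can be necessary, and for $p=3$ the exact worst case is $2d-1$. Among closed convex cones, first-order multipliers suffice for all problems only when $K$ is polyhedral. Every other closed convex cone requires order at least three, and order three suffices for the second-order cone in every dimension. For feasible linear problems with finite value over semialgebraic cones, we also obtain a strong dual.

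**Keywords** Set-semidefinite optimization, optimality conditions, immobile indices, semialgebraic cones, strong duality

**AMS subject classifications** 90C25, 90C34, 90C46, 14P10

## 1. Introduction

Conic optimization gives a common form to many convex problems. An important family of conic constraints requires a quadratic form, depending affinely on the decision variables, to be nonnegative on a given set $K$. The resulting problems are called set-semidefinite, or $K$-semidefinite [5]. They include semidefinite and copositive programming, where $K$ is a polyhedral cone. Non-polyhedral sets $K$ appear, for example, in robust optimization with ellipsoidal uncertainty and in polynomial semi-infinite programming (SIP).

The classical multiplier rule for these problems relies on a *constraint qualification* (CQ), usually the Slater condition. Without it, an optimal solution may have no Lagrange multiplier. Kostyukova and Tchemisova [10] overcame this difficulty for polyhedral $K$. They added to the classical multiplier a first-order term attached to the *immobile indices*, that is, the indices of the constraints that are active at all feasible points. Their proof uses the finite generation of $K$ in an essential way.

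The aim of this work is to remove the polyhedrality assumption. We show that the criterion of [10] fails, for suitable data, over every non-polyhedral closed convex cone. We introduce multipliers of higher order, prove a CQ-free criterion for all closed semialgebraic cones, and estimate the required order from both sides.

Section 2 introduces the problem and the multipliers. The results are stated and compared with earlier work in section 3. Section 4 contains auxiliary statements, which are used in section 5 to prove the criteria. Section 6 treats the least possible order, section 7 treats duality, and section 8 concludes.

## 2. Problem statement and basic notation

Let $\mathcal S(p)$ be the space of symmetric $p\times p$ matrices with the inner product $A\bullet B:=\operatorname{trace}(AB)$. For $a,b\in\mathbb R^p$, set $a\odot b:=ab^\top+ba^\top$. We study the problem

$$\text{minimize } c(x)\quad\text{subject to}\quad x\in\mathbb R^n,\quad t^\top\mathcal A(x)t\ge0\ \ \forall t\in K. \tag{1}$$

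Here $c:\mathbb R^n\to\mathbb R$ is convex, possibly nonsmooth, and $\mathcal A(x):=A_0+\sum_{k=1}^n x_kA_k$ with $A_k\in\mathcal S(p)$. The set $K\subset\mathbb R^p$ is a nonempty closed cone, **not necessarily convex**. The feasible set is denoted by $X$.

We say that $K$ has *degree at most $d$* if it is a finite union of sets, each defined by finitely many polynomial inequalities $g(t)\ge0$ with $\deg g\le d$. Every closed semialgebraic cone has this form for some $d$ [2, Theorem 2.7.2].

### 2.1. Other formulations

The set $X$ does not change if an arbitrary index set $K$ is replaced by the closure of $\{\alpha t:\alpha\ge0,\ t\in K\}$. This operation preserves semialgebraicity, so all semialgebraic index sets are covered. Adding zero coordinates, we may also assume $p\ge3$.

More generally, consider constraints $f(x,\tau)\ge0$, $\tau\in\Theta$, where $\Theta$ is semialgebraic and $f$ is affine in $x$ and polynomial of degree at most $2e$ in $\tau$. Then $f(x,\tau)=t(\tau)^\top\mathcal A(x)t(\tau)$ for some affine $\mathcal A$, where $t(\tau)$ lists the monomials of degree at most $e$. Hence these SIP problems also have the form (1).

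### 2.2. Immobile indices and admissible jets

Following [10], call $t\in K\setminus\{0\}$ *immobile* if $t^\top\mathcal A(x)t=0$ for all $x\in X$.

A tuple $u=(u_0,\dots,u_m)$ of vectors in $\mathbb R^p$ with $u_0\ne0$ is a *jet of $K$ of order $m$* if there are points

$$\gamma(s)=u_0+su_1+\dots+s^mu_m+o(s^m)\in K, \tag{2}$$

where $s$ runs through some positive sequence tending to zero. Jets of order zero are the nonzero points of $K$. A jet of order one consists of such a point and a tangent direction. Set

$$W_r(u):=\sum_{i+j=r}u_iu_j^\top\quad(0\le r\le m),\qquad W(u):=W_m(u),\qquad \varphi_u(x):=W(u)\bullet\mathcal A(x).$$

Then

$$\gamma(s)^\top\mathcal A(x)\gamma(s)=\sum_{r=0}^m s^r\,W_r(u)\bullet\mathcal A(x)+o(s^m). \tag{3}$$

Given $L\subset\mathbb R^n$, call the jet *$L$-admissible* if

$$W_r(u)\bullet\mathcal A(x)=0\quad\forall x\in L,\quad 0\le r<m.$$

An $X$-admissible jet is called simply *admissible*. Every jet of order zero is admissible, and an admissible jet of positive order starts at an immobile index. Dividing (3) by $s^m$ and passing to the limit gives

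$$\varphi_u(x)\ge0\quad\text{for all }x\in X\text{ and all admissible }u. \tag{4}$$

Let $\mathcal W_m$ be the set of finite, possibly empty, sums of matrices $W(u)$, where the jets $u$ are admissible and of order at most $m$. Since $W(\alpha u)=\alpha^2W(u)$ for $\alpha>0$, this set is a convex cone.

## 3. CQ-free optimality criteria of higher order

For $x^0\in X$ and an integer $m\ge0$, consider the following condition.

**Condition $(C_m)$.** There exist $\xi\in\partial c(x^0)$ and admissible jets $u(i)$, $i\in I$, $|I|\le n$, of order at most $m$, such that the matrix $W=\sum_{i\in I}W(u(i))$ satisfies

$$W\bullet A_k=\xi_k,\quad k=1,\dots,n;\qquad W\bullet\mathcal A(x^0)=0. \tag{5}$$

For $p\ge3$ and $d\ge2$, put

$$\Delta:=\max_{1\le k\le p-2}\binom{p-1}{k+1}d^k(d-1)^{p-2-k},\qquad M=M(p,d):=2\Delta-1. \tag{6}$$

The number $d\Delta$ is a term of the binomial expansion of $(d+(d-1))^{p-1}$. Hence

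$$M(p,d)<4(2d-1)^{p-2}<2^pd^{p-2}.$$

Note also that $M(3,d)=2d-1$.

**Theorem 1**
Let $K\subset\mathbb R^p$ be a closed cone of degree at most $d$, where $p\ge3$ and $d\ge2$. A vector $x^0\in X$ is optimal in problem (1) iff it satisfies $(C_M)$ with $M=M(p,d)$.

The order $M$ does not depend on $n$, $\mathcal A$, $c$, or the number of inequalities describing $K$.

Admissibility, like immobility, refers to the set $X$. This reference can be avoided. A *reduction chain* of length $\rho\ge0$ consists of affine subspaces $L_0=\mathbb R^n,L_1,\dots,L_\rho$ and finite families $\mathcal U_1,\dots,\mathcal U_\rho$ of jets. For each $j$, the jets in $\mathcal U_j$ must be $L_{j-1}$-admissible, and

$$\sum_{u\in\mathcal U_j}\varphi_u=0\ \text{ on }L_{j-1},\qquad L_j=\{x\in L_{j-1}:\varphi_u(x)=0\ \ \forall u\in\mathcal U_j\}. \tag{7}$$

Once the jets are given, these conditions can be checked by linear algebra.

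**Theorem 2**
Under the assumptions of Theorem 1, a vector $x^0\in X$ is optimal iff there exist a reduction chain with $\rho\le n$ and $|\mathcal U_j|\le n+1$, a vector $\xi\in\partial c(x^0)$, and $L_\rho$-admissible jets $u(i)$, $i\in I$, $|I|\le n$, such that all the jets involved have order at most $M$ and

$$\xi^\top(x-x^0)=\sum_{i\in I}\varphi_{u(i)}(x)\quad\forall x\in L_\rho. \tag{8}$$

Let $m^*(K)$ be the least $m$ such that $(C_m)$ holds at every optimal solution of every problem (1) with the given cone $K$. Set $m^*(K)=\infty$ if there is no such $m$. Theorem 1 gives $m^*(K)\le M(p,d)$.

**Theorem 3**
Let $d\ge2$.

(a) For every $p\ge3$, some closed cone $K\subset\mathbb R^p$ of degree at most $d$ has $m^*(K)\ge2d^{p-2}-1$.

(b) For every $p\ge4$, some closed convex cone $K\subset\mathbb R^p$ of degree at most $d$ has $m^*(K)\ge d^{p-3}$.

Thus the order in Theorem 1 is best possible for $p=3$, and its growth in $d$ is best possible for each fixed $p$. Exponential growth in $p$ occurs already for convex cones given by quadratic inequalities.

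**Theorem 4**
Let $K\subset\mathbb R^p$ be a closed convex cone, not necessarily semialgebraic.

(a) If $K$ is polyhedral, then $m^*(K)\le1$.

(b) If $K$ is not polyhedral, then $m^*(K)\ge3$.

(c) If $p\ge3$ and $K=\{t:t_1\ge\|(t_2,\dots,t_p)\|_2\}$, then $m^*(K)=3$.

Part (a) is essentially Theorem 1 of [10]. That theorem states that, for polyhedral $K$ and differentiable $c$, optimality of $x^0\in X$ is equivalent to (5) with $\xi=\nabla c(x^0)$ and some matrix

$$W=\sum_{i\in I}\tau(i)\tau(i)^\top+\sum_{j\in J}t^*(j)\odot\lambda(j),\qquad\tau(i),\lambda(j)\in K,\quad |I|\le n. \tag{9}$$

Here $t^*(j)$, $j\in J$, are the vertices of the convex hull of the immobile indices with $\|t\|_\infty=1$. Each pair $(t^*(j),\lambda(j))$ is an admissible jet of order one, so this matrix lies in $\mathcal W_1$. Part (b) gives the converse of that theorem: among closed convex cones, it holds for all data only in the polyhedral case.

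**Example 1**
Let $K=\{t\in\mathbb R^3:t_1t_3\ge t_2^2,\ t_1,t_3\ge0\}$, and minimize $x$ subject to $t_3^2+xt_2t_3\ge0$ on $K$. At $\gamma(s)=(1,s,s^2)$, $s\in\mathbb R$, the constraint reads $s^4+xs^3\ge0$. Thus $X=\{0\}$, and the immobile indices are the positive multiples of $e_1$. Any matrix (9) with $W\bullet A_0=0$ has $W\bullet A_1=0$, so it cannot satisfy (5). The jet $(e_1,e_2,e_3,0)$ gives $W=e_2\odot e_3$, which does.

We close this section with a comparison with other work.

The later CQ-free results of Kostyukova and Tchemisova in [12, 13] concern $K=\mathbb R^p_+$. Their paper [11] treats index sets defined by nonlinear inequalities, using immobile indices and their *immobility orders*, but under additional assumptions on the problem. Admissible jets develop the idea of immobility order.

The facial reduction of Borwein and Wolkowicz [4] applies to any convex cone, but its multiplier lies in the dual of a minimal face, which is not described explicitly. Explicit extended duals are known for semidefinite and copositive programming [20, 12] and for nice cones [17]. Nice cones are facially exposed [18], whereas the cone of $K$-semidefinite matrices is not facially exposed for any symmetric cone $K$ of dimension at least two [15]. For the second-order cone $K$, its faces were classified by Nishijima and Lourenço [16] using the S-lemma, which we also use in Theorem 4(c).

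The chains (7) are a form of facial reduction. Normalizing the constraints and taking their closure, as in section 4.2, is a standard device of linear SIP [7]. Lemma 1 follows the critical-curve method used by Kollár [9] for Łojasiewicz exponents, with perturbations of the kind used by Basu and Roy [1]. The chains of powers in Theorem 3 are adapted from the classical example recalled in [9]. To our knowledge, the multiplier rule for general semialgebraic $K$, the bounds on its order, and Theorem 4(b),(c) are new.

## 4. Auxiliary properties of problem (1)

Throughout this section, $K$ satisfies the assumptions of Theorem 1 and $N:=p-1$. We use three standard facts.

**(F1)** (Bézout [6].) Consider $N+h$ equations on $\mathbb C^N\times\mathbb P^h$, the $i$-th being of degree at most $\alpha_i$ in the first group of variables and homogeneous of degree $\beta_i$ in the second. The number of isolated solutions is at most the coefficient of $a^Nb^h$ in $\prod_i(\alpha_ia+\beta_ib)$. For any system, the number of irreducible components of the solution set is bounded in terms of the degrees and dimensions.

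**(F2)** (Compactness of Chow varieties [8, Lecture 21].) Any sequence of complex curves of degree at most $\Delta$ in $\mathbb P^N$ has a subsequence whose limit points all lie on one curve of degree at most $\Delta$. The curves may be reducible.

**(F3)** (Puiseux parametrization [2], [14, §3].) Let $\Gamma\subset\mathbb C^N$ be an irreducible algebraic curve. In a small punctured neighbourhood of a real point $z^*$, a semialgebraic subset of $\Gamma\cap\mathbb R^N$ is a finite union of half-branches $\{z(s):0<s<\varepsilon\}$. Each map $z(\cdot)$ can be chosen real analytic at zero, with $z(0)=z^*$, so that its complex extension maps a small disc injectively into $\Gamma$.

### 4.1. Arcs of bounded order in the cone $K$

**Lemma 1**
Let $G=\{z\in\mathbb R^N:g_j(z)\ge0,\ j\in J\}$, where the finitely many polynomials $g_j$ have degree at most $d$ and include $1\pm z_i$, $i=1,\dots,N$. Let $q_0,q_1$ be real polynomials of degree at most two. Then there is a finite union $\Gamma\subset\mathbb C^N$ of irreducible curves, each of degree at most $\Delta$, with the following property. For every $\eta$ for which the problem

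$$\text{minimize }q_1(z)\quad\text{subject to}\quad z\in G,\quad q_0(z)\ge\eta \tag{10}$$

is feasible, it has an optimal solution on $\Gamma$.

**Proof.** *Step 1: critical curves of perturbed data.* Let $\Omega$ be the space of tuples $\omega=((a_j)_{j\in J},b_0,b_1)$ of complex affine functions. Put $g_j^\omega=g_j+a_j$ and $q_i^\omega=q_i+b_i$. For $I\subset J$ with $k:=|I|\le N-1$, let $Z_I(\omega)$ be the set of pairs $(z,[\mu:\lambda])\in\mathbb C^N\times\mathbb P^{k+1}$ such that

$$g_j^\omega(z)=0,\ j\in I;\qquad\mu_0\nabla q_0^\omega(z)+\mu_1\nabla q_1^\omega(z)+\sum_{j\in I}\lambda_j\nabla g_j^\omega(z)=0. \tag{11}$$

The value at $z$ and the gradient of an affine function can be prescribed independently. Hence, for a fixed pair $(z,[\mu:\lambda])$, system (11) imposes $k+N$ independent affine conditions on $\omega$. The set of all triples $(z,[\mu:\lambda],\omega)$ satisfying (11) therefore has dimension $\dim\Omega+1$. Consequently, for $\omega$ outside a proper algebraic subset of $\Omega$, all the sets $Z_I(\omega)$ have dimension at most one. Call such $\omega$ generic.

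For generic $\omega$, the closure of the projection of $Z_I(\omega)$ to $\mathbb C^N$ consists of a possibly empty curve $\Gamma_I(\omega)$ and a finite set $F_I(\omega)$ of isolated points. By (F1), $|F_I(\omega)|$ is bounded independently of $\omega$.

Add to (11) the equation of a general hyperplane in $\mathbb C^N$. The new system has finitely many solutions, and at least $\deg\Gamma_I(\omega)$ of them. For $k\ge1$, applying (F1) to the product $a(da)^k((d-1)a+b)^N$ gives

$$\deg\Gamma_I(\omega)\le\binom N{k+1}d^k(d-1)^{N-1-k}\le\Delta.$$

For $k=0$, the gradients in (11) are affine. The product is then $a(a+b)^N$, which gives the bound $N\le d^{N-1}\le\Delta$.

*Step 2: the limit curve.* The real tuples $\omega$ for which all $a_j$ and $b_0$ are positive on $[-1,1]^N$ form a nonempty open cone. Choose generic $\omega^\nu\to0$ in this cone.

Using (F2), pass to a subsequence such that, for every $I$, the limit points of $\Gamma_I(\omega^\nu)$ lie on a projective curve of degree at most $\Delta$, and the sets $F_I(\omega^\nu)$ have finitely many limit points. Cover the latter points by lines. Let $\Gamma$ be the affine part of the union of all these curves and lines. It does not depend on $\eta$.

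*Step 3: optimal solutions.* Fix $\eta$ for which (10) is feasible, and replace the data of (10) by their $\omega^\nu$-perturbations. The perturbed feasible set contains the original one. For large $\nu$ it lies in $[-2,2]^N$, because of the perturbed inequalities $1\pm z_i\ge0$. Thus the perturbed problem has an optimal solution $z^\nu$.

Any limit point of $(z^\nu)$ is feasible in (10). It is also optimal, since $q_1^{\omega^\nu}(z^\nu)\le q_1^{\omega^\nu}(z)$ for every $z$ feasible in (10).

If at most $N-1$ of the constraints $g_j^{\omega^\nu}\ge0$ are active at $z^\nu$, the Fritz John conditions give (11), with $I$ the active set. Otherwise let $I$ consist of any $N-1$ active constraints. Then (11) is solvable because $N+1$ vectors in $\mathbb R^N$ are linearly dependent. In both cases $z^\nu\in\Gamma_I(\omega^\nu)\cup F_I(\omega^\nu)$ for some $I$. Hence the limit points of $(z^\nu)$ lie on $\Gamma$. □

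**Lemma 2**
Let $q$ be a homogeneous quadratic map from $\mathbb R^p$ to a finite-dimensional normed space. Let $v$ belong to the closure of

$$\{q(t)/\|q(t)\|:t\in K,\ q(t)\ne0\}.$$

Then there exist an integer $0\le m\le M$ and a real analytic map $\gamma$ such that $\gamma(0)\ne0$, $\gamma(s)\in K$ for small $s\ge0$, and

$$q(\gamma(s))=s^mv+O(s^{m+1}).$$

**Proof.** Choose coordinates in the target space so that $v=(1,0,\dots,0)$, and write $q=(q_0,\dots,q_l)$. Appending a zero component if necessary, assume $l\ge1$. There are $t^\nu\in K$ with $\|t^\nu\|_\infty=1$ such that

$$q_0(t^\nu)>0,\qquad q_i(t^\nu)/q_0(t^\nu)\to0,\quad i\ge1.$$

Pass to a subsequence, and reorder $q_1,\dots,q_l$ and change their signs as needed. We may then assume that all $t^\nu$ lie in one facet of the unit cube and in one of the sets whose union defines $K$, and that they satisfy $q_1\ge|q_i|$ for $i\ge1$.

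Identify the hyperplane of this facet with $\mathbb R^N$. The three conditions just listed define a compact set $G\subset K\setminus\{0\}$ of the form required in Lemma 1, since $d\ge2$. Applying that lemma with $\eta=q_0(t^\nu)$, we obtain $z^\nu\in G\cap\Gamma$ with $q_0(z^\nu)>0$ and

$$0\le\frac{q_1(z^\nu)}{q_0(z^\nu)}\le\frac{q_1(t^\nu)}{q_0(t^\nu)}\to0. \tag{12}$$

If $q_1(z^\nu)=0$ for some $\nu$, then $q(z^\nu)$ is a positive multiple of $v$. A constant map $\gamma$ then works, with $m=0$.

Otherwise, (12) shows that the sequence takes infinitely many values. We may assume that its points are distinct, converge, and lie on one irreducible component $\Gamma_0$ of $\Gamma$. By (F3), we may also assume that $z^\nu=z(s_\nu)$, $s_\nu\downarrow0$, for one half-branch $z(s)$ of $G\cap\Gamma_0$.

Neither $q_0(z(s))$ nor $q_1(z(s))$ vanishes identically. Let $m$ and $m'$ be their orders of vanishing at zero. By (12), $m<m'$.

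For small $\varepsilon\ne0$, the equation $q_1(z(s))=\varepsilon$ has $m'$ distinct complex roots near zero. By injectivity, they give $m'$ distinct points of $\Gamma_0\cap\{q_1=\varepsilon\}$. Since $q_1$ is not constant on $\Gamma_0$, Bézout's theorem yields $m'\le2\Delta$. Therefore $m\le2\Delta-1=M$.

Finally, $|q_i|\le q_1$ on $G$ for $i\ge1$, so $q(z(s))=\alpha s^mv+O(s^{m+1})$. Here $\alpha>0$, because $q_0(z^\nu)>0$. Regard $z(s)$ as a vector in $\mathbb R^p$ and put $\gamma(s)=z(s)/\sqrt\alpha$. □

### 4.2. Affine inequalities valid on the feasible set

Every reduction chain satisfies

$$X\subset L_j,\quad j=0,\dots,\rho. \tag{13}$$

Indeed, if $X\subset L_{j-1}$, then the jets in $\mathcal U_j$ are admissible. By (4) and (7), the corresponding functions $\varphi_u$ are nonnegative on $X$ and have sum zero there. So each of them vanishes on $X$.

**Proposition 1**
Let $X\ne\emptyset$. There is a reduction chain with $\rho\le n$, $|\mathcal U_j|\le n+1$, and jets of order at most $M$, whose last subspace $L=L_\rho$ has the following properties.

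(i) Every affine function on $\mathbb R^n$ that vanishes on $L$ equals $W\bullet\mathcal A(\cdot)$ for some $W\in\mathcal W_M$.

(ii) Every affine function that is nonnegative on $X$ coincides on $L$ with a finite sum $\beta+\sum_u\varphi_u$, where $\beta\ge0$ and the jets $u$ are $L$-admissible and of order at most $M$.

**Proof.** Let $\mathcal P:=\{W\bullet\mathcal A(\cdot):W\in\mathcal W_M\}$. Property (i) holds for $L_0=\mathbb R^n$. Suppose that we have a chain whose last subspace $L$ satisfies (i).

Let $E$ be the space of affine functions on $L$, with any norm. Define $q:\mathbb R^p\to E$ by $q(t)(x)=t^\top\mathcal A(x)t$, and put

$$S:=\operatorname{cl}\{q(t)/\|q(t)\|:t\in K,\ q(t)\ne0\}.$$

This set is compact, possibly empty. By (13),

$$X=\{x\in L:v(x)\ge0\ \ \forall v\in S\}. \tag{14}$$

For $v\in S$, take the arc given by Lemma 2, and let $u$ consist of its Taylor coefficients up to order $m$. By (3), the jet $u$ is $L$-admissible and $\varphi_u|_L=v$. Positive multiples of $v$ are obtained by scaling $u$.

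*Case 1: $0\in\operatorname{conv}S$.* Write zero as a convex combination of elements of $S$ with positive weights. By (14), these elements vanish on $X$, so they lie in a subspace of $E$ of dimension at most $n$. By Carathéodory's theorem, at most $n+1$ of them are needed.

We obtain a nonempty family $\mathcal U$ of at most $n+1$ jets, each $L$-admissible and of order at most $M$, such that $\sum_{u\in\mathcal U}\varphi_u=0$ on $L$ and no $\varphi_u$ vanishes identically on $L$. It extends the chain by a subspace $L'$ with $X\subset L'\subsetneq L$.

For $u\in\mathcal U$, the function $-\varphi_u$ is the sum of the other functions of the family and a function vanishing on $L$. Hence $\pm\varphi_u\in\mathcal P$. An affine function vanishing on the nonempty subspace $L'$ is a linear combination of the $\varphi_u$ plus a function vanishing on $L$. Thus $L'$ satisfies (i).

The dimension drops at each extension. After at most $n$ extensions, we therefore reach the second case.

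*Case 2: $0\notin\operatorname{conv}S$.* Fix $x'\in X$. All elements of $S$ are nonnegative at $x'$, so also $0\notin\operatorname{conv}(S\cup\{1\})$. By compactness, the convex cone $C$ generated by $S\cup\{1\}$ is closed.

Let $\psi\in E$ be nonnegative on $X$, and let $\Lambda$ be a linear functional that is nonnegative on $C$. For $\varepsilon>0$, the functional

$$\Lambda_\varepsilon(v):=\Lambda(v)+\varepsilon v(x')$$

is positive at the constant function $1$. It is therefore a positive multiple of evaluation at some $y\in L$. It is also nonnegative on $S$, so $y\in X$ by (14), and $\Lambda_\varepsilon(\psi)\ge0$.

Letting $\varepsilon\to0$ gives $\Lambda(\psi)\ge0$. By the separation theorem, $\psi\in C$, which proves (ii). □

## 5. Proofs of Theorems 1 and 2

Recall that $x^0\in X$ is optimal iff there exists $\xi\in\partial c(x^0)$ such that

$$\psi(x):=\xi^\top(x-x^0)\ge0\quad\forall x\in X \tag{15}$$

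(see [21, Theorem 27.4]). The next lemma holds for any closed cone $K$.

**Lemma 3**
Let $x^0\in X$ and $\xi\in\partial c(x^0)$. If $\xi^\top(x-x^0)=\beta+W\bullet\mathcal A(x)$ on $\mathbb R^n$, with $\beta\ge0$ and $W\in\mathcal W_m$, then $(C_m)$ holds.

**Proof.** Write $W=\sum_uW(u)$ and substitute $x=x^0$. By (4), we get $\beta=0$ and $\varphi_u(x^0)=0$ for each $u$. The affine functions vanishing at $x^0$ form a space of dimension $n$. By Carathéodory's theorem for cones, $\xi^\top(x-x^0)$ is a positive combination of at most $n$ of the functions $\varphi_u$. Absorbing the coefficients into the jets gives (5). □

*Necessity.* Let $x^0$ be optimal, and take $\psi$ from (15). Proposition 1(ii) gives

$$\psi=\beta+\sum_u\varphi_u\quad\text{on }L_\rho.$$

Apply Proposition 1(i) to the difference of the two sides. We obtain $\psi=\beta+W\bullet\mathcal A(\cdot)$ on $\mathbb R^n$ with $W\in\mathcal W_M$, and Lemma 3 gives $(C_M)$.

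For Theorem 2, apply the argument of Lemma 3 directly to the displayed identity, in the space of affine functions on $L_\rho$ that vanish at $x^0$. This space has dimension at most $n$, and (8) follows.

*Sufficiency.* Under (5), we have $\xi^\top(x-x^0)=W\bullet\mathcal A(x)$, which is nonnegative on $X$ by (4). Under (8), the function $\xi^\top(x-x^0)$ is nonnegative on $X$ by (4) and (13). In both cases (15) holds, so $x^0$ is optimal. □

## 6. The least order of the multipliers

In all the lower bounds we take $n=1$ and $c(x)=x$. The constraint is $f_0(t)+xf_1(t)\ge0$ on $K$, where the quadratic forms $f_i(t)=t^\top A_it$ are chosen so that $0\in X\subset[0,\infty)$. Then $x^0=0$ is optimal.

Condition (5) requires a single admissible jet, say of order $m$. By (3), its points $\gamma(s)$ satisfy

$$f_0(\gamma(s))=o(s^m),\qquad f_1(\gamma(s))=\sum_{r<m}\alpha_rs^r+s^m+o(s^m) \tag{16}$$

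for some numbers $\alpha_r$. If $X\ne\{0\}$, admissibility forces all $\alpha_r$ to be zero.

Write $a\asymp b$ when $a/b$ stays between two positive constants for small $s$. We shall use the following observation.

$(*)$ If $y(s)$ is a polynomial in $s$ plus $o(s^m)$, and $|y(s)|\asymp s^\theta$ with $\theta\le m$, then $\theta$ is an integer.

### 6.1. Proof of Theorem 3

(a) Put $N=p-1$, $\delta=d^{N-1}\ge2$, and

$$K=\{(t_0,\dots,t_N)\ge0:\ t_{i+1}t_0^{d-1}=t_i^d,\ i=1,\dots,N-1\}.$$

The points of $K$ with $t_0>0$ are $t_0(1,y,y^d,\dots,y^\delta)$, $y\ge0$. For $f_0=t_0^2$ and $f_1=t_0t_1$, we thus have $X=[0,\infty)$. Relations (16) become

$$\gamma_0^2=o(s^m),\qquad\gamma_0\gamma_1=s^m+o(s^m).$$

Hence $\sigma:=\gamma_0/\gamma_1$ is positive and tends to zero. For small $s$, the largest coordinate of $\gamma$ is $\gamma_N$. It has a positive limit because $u_0\ne0$.

Since $\gamma_0=\gamma_N\sigma^\delta$ and $\gamma_1=\gamma_N\sigma^{\delta-1}$, we get $\sigma^{2\delta-1}\asymp s^m$. Thus $m\ge1$ and

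$$\gamma_0\asymp s^{m\delta/(2\delta-1)}.$$

By $(*)$, this exponent is an integer. The numbers $\delta$ and $2\delta-1$ are coprime, so $m\ge2\delta-1$.

(b) Put $r=p-2$. For $y\in\mathbb R^r$, define

$$Q(y)=d^2\|y\|_2^2,\qquad h_i(y)=y_{i+1}-y_i^d,\quad i=1,\dots,r,$$

where $y_{r+1}:=0$. The functions $Q\pm h_i$ have positive semidefinite Hessians on $[-1,1]^r$. Hence

$$B=\{(y,v):y\in[-1,1]^r,\ \ Q(y)+\max_i|h_i(y)|\le v\le rd^2+1\}$$

is compact and convex.

Let $K$ be the cone generated by $\{1\}\times B$, with coordinates $(t_0,y,v)$. It is closed and convex. It has degree at most $d$, since it is described by

$$|y_i|\le t_0,\qquad0\le v\le(rd^2+1)t_0,\qquad t_0^{d-1}v-t_0^{d-2}Q(y)\ge\pm(t_0^{d-1}y_{i+1}-y_i^d).$$

Take $f_0=t_0v-Q(y)$ and $f_1=t_0y_r$. Then $0\in X$. At the points

$$t_0=1,\qquad y_i=\sigma^{d^{i-1}},\qquad v=Q(y)+\sigma^{d^r},\qquad0<\sigma\le1,$$

the constraint reads $\sigma^{d^r}+x\sigma^{d^{r-1}}\ge0$. Hence $X\subset[0,\infty)$.

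Let $\gamma$ satisfy (16). Its coordinate $t_0$ has a positive limit. Dividing by this coordinate gives points $(y(s),v(s))\in B$ that have polynomial expansions up to $o(s^m)$. By (16),

$$h_i(y(s))=o(s^m)\ \ \forall i,\qquad|y_r(s)|\asymp s^{e_r}$$

for some integer $0\le e_r\le m$. Since $h_r=-y_r^d$ tends to zero, $e_r\ge1$.

Suppose that $|y_{i+1}|\asymp s^{e_{i+1}}$ with $1\le e_{i+1}\le m$. From $y_i^d=y_{i+1}+o(s^m)$ we get $|y_i|\asymp s^{e_i}$, where $e_i=e_{i+1}/d$. By $(*)$, $e_i$ is a positive integer. Descending to $i=1$, we obtain

$$m\ge e_r=d^{r-1}e_1\ge d^{p-3}.\qquad\square$$

### 6.2. Proof of Theorem 4(a),(b)

For (a), let $x^0$ be optimal and take $\xi$ from (15). Apply the theorem of [10] quoted at (9) to the linear cost $\xi^\top x$, and then use Lemma 3.

For (b), we need a known characterization of polyhedral cones (see [22]). We include a proof.

**Lemma 4**
Let $C$ be a closed convex cone in a finite-dimensional space. If $C+\mathbb R\ell$ is closed for every $\ell\in C$, then $C$ is polyhedral.

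**Proof.** We use induction on the dimension of the space. If $C$ contains a line, pass to the quotient by this line. Suppose now that $C$ is pointed, and let $0\ne\ell\in C$.

The cone $C_\ell=C+\mathbb R\ell$ inherits the hypothesis, because $C_\ell+\mathbb R\ell'=C+\mathbb R(\ell+\ell')$ for $\ell'\in C$. It contains a line, so it is polyhedral. Its finitely many generators $w$ can be scaled so that $\ell+w\in C$. Therefore $C$ and $C_\ell$ coincide near $\ell$.

It follows that every $z\in C$ close to $\ell$ satisfies $z\pm\varepsilon\ell\in C$ for small $\varepsilon$. Such a point lies on an extreme ray only if it is a multiple of $\ell$. By compactness of the unit sphere, $C$ has finitely many extreme rays. □

Let $K$ be non-polyhedral. Then its dual cone $K^*$ is non-polyhedral, and Lemma 4 gives

$$\ell\in K^*,\qquad h\in\operatorname{cl}(K^*+\mathbb R\ell)\setminus(K^*+\mathbb R\ell).$$

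Thus $\ell+\varepsilon h\notin K^*$ for all $\varepsilon>0$, whereas

$$h^\top t\ge0\quad\text{for all }t\in K\text{ with }\ell^\top t=0. \tag{17}$$

The form $\ell^\top t$ does not vanish identically on $K$, since otherwise $K^*+\mathbb R\ell=K^*$. By convexity, it is positive on a dense subset of $K$.

Take $f_0(t)=(\ell^\top t)^2$ and $f_1(t)=-(\ell^\top t)(h^\top t)$. Then $X=\{x:\ell-xh\in K^*\}$, so $0\in X\subset[0,\infty)$.

Suppose that (16) holds with $m\le2$. Its first relation gives $\ell^\top u_i=0$ for $i\le m/2$. This range includes $i=0$ and all $i<m$. The coefficient of $s^m$ in $f_1(\gamma(s))$ is therefore

$$-(\ell^\top u_m)(h^\top u_0).$$

Here $\ell^\top u_m=\lim s^{-m}\ell^\top\gamma(s)\ge0$, and $h^\top u_0\ge0$ by (17). So the coefficient is nonpositive, whereas (16) requires it to equal one. Hence $m^*(K)\ge3$. □

### 6.3. Proof of Theorem 4(c)

By (b), it remains to show that $m^*(K)\le3$. Let $x^0$ be optimal, and take $\psi$ from (15). Put

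$$H=\operatorname{diag}(1,-1,\dots,-1),\qquad[t,t']=t^\top Ht',\qquad R(x,\mu)=\mathcal A(x)-\mu H.$$

By the S-lemma [19], $x\in X$ iff $R(x,\mu)\succeq0$ for some $\mu\ge0$. Let $Y$ be the convex set of these pairs $(x,\mu)$, and define

$$\mathcal N=\bigcap_{(x,\mu)\in Y}\ker R(x,\mu),\qquad\mathcal V=\operatorname{span}\{a\odot z:a\in\mathcal N,\ z\in\mathbb R^p\}.$$

Take $(\bar x,\bar\mu)$ in the relative interior of $Y$. Then $\ker R(\bar x,\bar\mu)=\mathcal N$, and $\bar\mu>0$ unless $\mu=0$ throughout $Y$.

The set $Y$ is described by the linear constraints $\mu\ge0$ and $R(x,\mu)\mathcal N=\{0\}$, together with positive semidefiniteness of $R(x,\mu)$ on $\mathcal N^\perp$. The last constraint holds strictly at $(\bar x,\bar\mu)$. Dualize it using the Slater condition, and then apply linear programming duality to the remaining constraints. This gives $U\succeq0$, $V\in\mathcal V$ and $\theta\ge0$ such that

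$$\psi(x)=(U+V)\bullet R(x,\mu)+\theta\mu\quad\text{for all }(x,\mu).$$

Thus $W:=U+V$ satisfies

$$\psi=W\bullet\mathcal A(\cdot),\qquad H\bullet W=\theta\ge0. \tag{18}$$

The following three cases cover all possibilities.

*Case 1: either $\mathcal N\cap K=\{0\}$, or $\mathcal N\cap\partial K=\{0\}$ and $\bar\mu>0$.* Then $t^\top\mathcal A(\bar x)t>0$ on $K\setminus\{0\}$. The classical multiplier rule under the Slater condition [3] gives $(C_0)$.

*Case 2: $\bar\mu=0$ and there is $a\in\mathcal N\cap\operatorname{int}K$.* The index $a$ is immobile, and $(a,z)$ is an admissible jet for every $z\in\mathbb R^p$. The same is true for all points of $\mathcal N$ near $a$, and these points span $\mathcal N$. Hence $\mathcal V\subset\mathcal W_1$.

Modulo $\mathcal V$, the matrix $zz^\top$ equals $(z+\alpha a)(z+\alpha a)^\top$, and $z+\alpha a\in K$ for large $\alpha$. Therefore $W\in\mathcal W_1$, and Lemma 3 applies.

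*Case 3: there is a nonzero $a\in\mathcal N\cap\partial K$.* Choose $z$ with $[a,z]=1$, taking $z\in\mathcal N$ if possible, and put $b=z-\frac12[z,z]a$. Then $b\in\partial K$ and $[a,b]=1$. Let

$$F=\{w:[a,w]=[b,w]=0\},\qquad\mathcal N_0=\mathcal N\cap F.$$

The form $\langle w,w'\rangle:=-[w,w']$ is positive definite on $F$. By the choice of $b$, the space $\mathcal N$ is either $\mathbb Ra\oplus\mathcal N_0$ or $\mathbb Ra\oplus\mathcal N_0\oplus\mathbb Rb$.

For $w\in F$, the point

$$\pi(w):=a+w+\tfrac12\langle w,w\rangle b$$

lies in $\partial K$. For each $(x,\mu)\in Y$ and all $t\in\partial K$, we have

$$t^\top\mathcal A(x)t=t^\top R(x,\mu)t=O(\operatorname{dist}(t,\mathcal N)^2).$$

This estimate shows that the following jets are admissible.

1. The jets $(a,\lambda)$ with $[a,\lambda]\ge0$. They give the matrices $a\odot b$, $\pm a\odot a$ and $\pm a\odot w$, $w\in F$. If $b\in\mathcal N$, the corresponding jets at $b$ give $\pm b\odot b$ and $\pm b\odot w$.

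2. The jet of order two of $\pi(sw)$, $w\in F$. It gives
$$ww^\top+\tfrac12\langle w,w\rangle\,a\odot b. \tag{19}$$

3. The jet of order three of $\pi(sy+s^2w)$, where $y\in\mathcal N_0$ and $w\in F$. It gives
$$y\odot w+\tfrac12\langle y,y\rangle\,y\odot b+\langle y,w\rangle\,a\odot b. \tag{20}$$
Replacing $y$ by $-y$ changes the sign of this matrix.

Let $\mathcal V_0$ be the span of the matrices (20) and of the matrices in item 1 that occur with both signs. Then $\mathcal V_0\subset\mathcal W_3\cap\mathcal V$, and $\mathcal V_0$ is orthogonal to $H$.

Taking $w=0$ in (20) shows that $y\odot b\in\mathcal V_0$ for $y\in\mathcal N_0$. It follows that $\mathcal V=\mathcal V_0+\mathbb R(a\odot b)$. Since $a\odot b\in\mathcal W_1$ and $H\bullet(a\odot b)=2$, we obtain

$$\{V'\in\mathcal V:H\bullet V'\ge0\}\subset\mathcal W_3. \tag{21}$$

Next, every matrix $zz^\top$ is congruent modulo $\mathcal V$ to an element of $\mathcal W_3$ orthogonal to $H$. If $[a,z]\ne0$, choose $\alpha$ so that $z'=z+\alpha a$ satisfies $[z',z']=0$. One of $\pm z'$ lies in $K$, so $z'z'^\top$ is such an element. If $[a,z]=0$, write $z=\alpha a+w$ with $w\in F$, and take the matrix (19).

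Decomposing $U$ into rank-one terms, we get $W=W'+V'$ with $W'\in\mathcal W_3$, $H\bullet W'=0$ and $V'\in\mathcal V$. By (18), $H\bullet V'\ge0$. Hence $W\in\mathcal W_3$ by (21), and Lemma 3 gives $(C_3)$. □

## 7. A strong dual for the linear problem

Let $c(x)=c^\top x$. Consider the problem

$$\text{maximize }-W\bullet A_0\quad\text{subject to}\quad W\bullet A_k=c_k,\ k=1,\dots,n;\quad W\in\mathcal W_M. \tag{22}$$

With $\mathcal W_0$ in place of $\mathcal W_M$, this is the standard Lagrangian dual of (1).

**Proposition 2**
Let $K$ satisfy the assumptions of Theorem 1. If the linear problem (1) is feasible and has a finite value $v^*$, then (22) has an optimal solution and its value is $v^*$.

**Proof.** For $x\in X$ and $W$ feasible in (22), relation (4) gives

$$c^\top x+W\bullet A_0=W\bullet\mathcal A(x)\ge0.$$

Thus the value of (22) is at most $v^*$.

The function $c^\top x-v^*$ is nonnegative on $X$. By both parts of Proposition 1, it equals $\beta+W\bullet\mathcal A(x)$ on $\mathbb R^n$, with $\beta\ge0$ and $W\in\mathcal W_M$. This matrix is feasible in (22), and $-W\bullet A_0=v^*+\beta\ge v^*$. □

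This extends Proposition 3 of [10] beyond polyhedral cones. It does not require the primal infimum to be attained, and no closure is taken in the definition of the multiplier cone.

## 8. Conclusions

The main result of the paper is a CQ-free optimality criterion for problem (1) over any closed semialgebraic cone. We draw the following conclusions.

- Immobile indices must in general be supplemented by jets of higher order. At most $n$ admissible jets are needed, and their order is bounded in terms of $p$ and $d$ alone.
- Among closed convex cones, the validity of the first-order criterion for all data characterizes polyhedrality. The next possible order is three, and the second-order cone attains it.
- For $p\ge3$ and $d\ge2$, the worst-case order lies between $2d^{p-2}-1$ and $M(p,d)<2^pd^{p-2}$. The two bounds agree for $p=3$. We have not determined the exact worst case for $p\ge4$, nor the exact growth in $d$ within the class of convex cones.

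## References

1. Basu S., Roy M.-F. *Quantitative curve selection lemma*, arXiv:1803.00505.
2. Bochnak J., Coste M., Roy M.-F. *Real Algebraic Geometry*, Springer, 1998.
3. Bonnans J.F., Shapiro A. *Perturbation Analysis of Optimization Problems*, Springer, 2000.
4. Borwein J.M., Wolkowicz H. *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83, pp. 495–530, 1981.
5. Eichfelder G., Jahn J. *Set-semidefinite optimization*, J. Convex Anal., 15, pp. 767–801, 2008.
6. Fulton W. *Intersection Theory*, Springer, 1984.
7. Goberna M.A., López M.A. *Linear Semi-Infinite Optimization*, Wiley, 1998.
8. Harris J. *Algebraic Geometry: A First Course*, Springer, 1992.
9. Kollár J. *An effective Łojasiewicz inequality for real polynomials*, arXiv:math/9904161.
10. Kostyukova O., Tchemisova T. *CQ-free optimality conditions and strong dual formulations for a special conic optimization problem*, Stat. Optim. Inf. Comput., 8, pp. 668–683, 2020.
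11. Kostyukova O., Tchemisova T. *Optimality conditions for convex semi-infinite programming problems with finitely representable compact index sets*, J. Optim. Theory Appl., 175, pp. 76–103, 2017.
12. Kostyukova O., Tchemisova T. *On strong duality in linear copositive programming*, arXiv:2004.09865.
13. Kostyukova O., Tchemisova T. *Optimality conditions for convex copositive programming*, Trudy Instituta Matematiki, 29 (1–2), pp. 165–175, 2021.
14. Milnor J. *Singular Points of Complex Hypersurfaces*, Princeton University Press, 1968.
15. Nishijima M., Lourenço B.F. *Non-facial exposedness of copositive cones over symmetric cones*, arXiv:2402.12964.
16. Nishijima M., Lourenço B.F. *Facial structure of copositive and completely positive cones over a second-order cone*, arXiv:2502.04006.
17. Pataki G. *Strong duality in conic linear programming: facial reduction and extended duals*, arXiv:1301.7717.
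18. Pataki G. *On the connection of facially exposed and nice cones*, arXiv:1202.4043.
19. Pólik I., Terlaky T. *A survey of the S-lemma*, SIAM Rev., 49, pp. 371–418, 2007.
20. Ramana M.V., Tunçel L., Wolkowicz H. *Strong duality for semidefinite programming*, SIAM J. Optim., 7, pp. 641–662, 1997.
21. Rockafellar R.T. *Convex Analysis*, Princeton University Press, 1970.
22. Waksman Z., Epelman M. *On point classification in convex sets*, Math. Scand., 38, pp. 83–96, 1976.
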